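\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Gc}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\Mis}{\textsc{MisErr}}
\newcommand{\Abs}{\textsc{AbsErr}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Dis}{\mathrm{Dis}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\algA}{\textsc{AbstainERM}}
\newcommand{\algB}{\textsc{AbstainPair}}

\title{Agnostic Distribution-Free Sequential Prediction\\ with Abstentions at the Realizable Rate}
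\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online classification of a stream in which i.i.d.\ instances from an unknown distribution are mixed with any number of adversarial injections. The learner may abstain, and abstentions are charged only on the i.i.d.\ rounds. For a class of VC dimension $d$, oblivious injections and \emph{realizable} labels, Yu and Blanchard obtained $O(T^{3\alpha})$ mistakes with $\tilde O(d^2T^{1-\alpha})$ charged abstentions. This was recently sharpened to the optimal $O(T^\alpha)$ and $O(dT^{1-\alpha})$. We remove the realizability assumption. For every VC class, and for labels chosen adaptively by the adversary, our algorithm \algA{} makes $O(T^\alpha)$ more mistakes than the best function in the class and $\tilde O(dT^{1-\alpha})$ charged abstentions, in expectation. It uses two calls to an empirical risk minimization oracle per round. If the clean labeled examples are i.i.d.\ and the injected ones are fixed in advance, both errors are $O(\sqrt{dT})$, and their sum is optimal up to a universal constant for every class. The best previous agnostic rate was $\tilde O(T^{2/3})$, and it required bounded bracketing numbers. Under that assumption, a second algorithm improves the rate to $\tilde O(\sqrt T)$ even against adaptive injections.
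\end{abstract}

\section{Introduction}

In online classification, a learner receives instances $x_1,\dots,x_T$ one at a time and must guess each label before it is revealed. Which function classes $\F$ can be learned depends on how the instances are generated. For i.i.d.\ instances, finite VC dimension suffices \cite{VC71}. For arbitrary instances, finite Littlestone dimension is necessary \cite{Lit88,BPS09}, which excludes thresholds on an interval. One way to bridge the two settings is to constrain the adversary, as in smoothed online learning \cite{HRS24}. Another is to leave the adversarial instances unconstrained and let the learner decline to classify them \cite{GKKM20}.

\paragraph{Distribution-free sequential learning with abstentions.}
Goel, Hanneke, Moran and Shetty \cite{GHMS23} formulated the sequential version of the second approach. An adversary inserts instances into an i.i.d.\ stream with law $\mu$, and the learner is not told which rounds are clean. All mistakes are counted, while abstentions are counted only on clean rounds. They showed that VC classes are learnable when $\mu$ is known. For unknown $\mu$, they and Edelman and Goel \cite{EG26} treated special classes. Yu and Blanchard \cite{YB26} gave the first guarantee for all classes of VC dimension $d$: against oblivious injections, $O(T^{3\alpha})$ mistakes and $\tilde O(d^2T^{1-\alpha})$ charged abstentions. Blanchard, Edelman, Goel, Narayanan and Yu \cite{BEGNY26} then reached $O(T^\alpha)$ and $O(dT^{1-\alpha})$, with a matching lower bound. Their learner evaluates a weighted count of shattered subsets of the history and is not claimed to be efficient.

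These results assume that one function in $\F$ labels every round correctly, including the injected rounds. The algorithms work with version spaces, which a single wrong label can empty. After work of Heinzler \cite{Hei25} on random label noise, Montasser \cite{Mon26} gave guarantees for arbitrary labels, where mistakes are compared with those of the best function in $\F$. His result allows adaptive injections. Its balanced rate is $\tilde O(T^{2/3})$, and it depends on bracketing numbers, which the VC dimension does not control. This leaves the following question.
\begin{quote}
\emph{Can every VC class be learned with abstentions when the labels are arbitrary, and is the trade-off then worse than in the realizable case?}
\end{quote}

\paragraph{Our contributions.}
We show that against oblivious injections every VC class can be learned, with the realizable trade-off up to logarithmic factors. Table~\ref{tab} compares our three upper bounds with earlier ones.

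First, \algA{} has excess misclassification error $O(T^\alpha)$ and abstention error $\tilde O(dT^{1-\alpha})$ for every $\alpha\in[0,1]$, even if all labels are chosen adaptively. It accesses $\F$ only through two empirical risk minimization (ERM) calls per round.

Second, if the labels are oblivious too, the same algorithm has no logarithmic factors in the range $T^\alpha\le\sqrt{dT}$. This range contains the range $\alpha\le1/3$ of \cite{YB26}. As a consequence, the minimax total error is $\Theta(\sqrt{dT})$ for every class of VC dimension $d$, the same order as with no injections.

Third, for the classes considered in \cite{Mon26}, we improve the agnostic rate against adaptive injections from $\tilde O(T^{2/3})$ to $\tilde O(\sqrt T)$.

\begin{table}[t]
\centering\small
\begin{tabular}{llllll}
\hline
 & Classes & Injections & Labels & Excess mistakes & Abstentions\\
\hline
\cite{YB26} & VC & oblivious & realizable & $O(T^{3\alpha})$ & $\tilde O(d^2T^{1-\alpha})$\\
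\cite{BEGNY26} & VC & oblivious & realizable & $O(T^{\alpha})$ & $O(dT^{1-\alpha})$\\
Theorem~\ref{thm:main} & VC & oblivious & agnostic, adaptive & $O(T^{\alpha})$ & $\tilde O(dT^{1-\alpha})$\\
Theorem~\ref{thm:sharp} & VC & oblivious & agnostic, oblivious & $O(T^{\alpha})$ & $O(dT^{1-\alpha})$\\
\hline
\cite{Mon26} & bracketing & adaptive & agnostic, adaptive & $\tilde O(T^{(1+\alpha)/2})$ & $\tilde O(T^{1-\alpha})$\\
Theorem~\ref{thm:adaptive} & bracketing & adaptive & agnostic, adaptive & $\tilde O(T^{\alpha})$ & $\tilde O(T^{1-\alpha})$\\
\hline
\end{tabular}
\caption{Guarantees for unknown $\mu$. Theorem~\ref{thm:sharp} requires $T^\alpha\le\sqrt{dT}$. The last two rows assume polynomial bracketing numbers and omit factors depending on the class.}
\label{tab}
\end{table}

\paragraph{Organization.}
Section~\ref{sec:prelim} defines the model, and Section~\ref{sec:results} states the results and the main algorithm. Its mistakes are analyzed in Section~\ref{sec:mis} and its abstentions in Section~\ref{sec:abs}. Section~\ref{sec:adaptive} treats adaptive injections, and Section~\ref{sec:conclusion} concludes. Full proofs are in the appendices.

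\section{Preliminaries}\label{sec:prelim}

\paragraph{Abstention learning setup.}
We use the protocol of \cite{GHMS23,YB26} in the agnostic form of \cite{Mon26}. The learner knows a class $\F\subseteq\{0,1\}^\X$ and the horizon $T$. The adversary fixes a distribution $\mu$ on $\X$, which the learner does not know. Round $t\in[T]$ has three steps.
\begin{enumerate}
\item The adversary picks a hidden bit $c_t$. If $c_t=0$, the round is \emph{clean} and $x_t$ is a fresh draw from $\mu$. If $c_t=1$, the adversary picks $x_t$.
\item Knowing $x_t$, the adversary picks a label $y_t\in\{0,1\}$.
\item The learner sees $x_t$, outputs $\hat y_t\in\{0,1,\perp\}$, and then sees $y_t$.
\end{enumerate}
With $\ell_t(f):=\1[f(x_t)\ne y_t]$, define
\[
\Mis:=\sum_{t=1}^T\1[\hat y_t=1-y_t],\quad
\Abs:=\sum_{t=1}^T\1[c_t=0,\ \hat y_t=\perp],\quad
\OPT:=\min_{f\in\F}\sum_{t=1}^T\ell_t(f).
\]
The goal is to make both $\Mis-\OPT$ and $\Abs$ small.

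\paragraph{Oblivious and adaptive adversaries.}
Since labels are now free, there are two degrees of obliviousness.
\begin{definition}
An \emph{adaptive} adversary may base each choice on all earlier instances, labels and outputs. An \emph{oblivious} adversary fixes the bits $c_t$ and the injected instances before the first round, but may choose all labels adaptively. A \emph{fully oblivious} adversary also fixes the injected labels in advance, and its clean pairs $(x_t,y_t)$ are i.i.d.\ from an arbitrary distribution on $\X\times\{0,1\}$.
\end{definition}
In the realizable case, $y_t=f^\star(x_t)$ for a fixed $f^\star\in\F$ and $\OPT=0$. The oblivious adversaries of \cite{YB26,BEGNY26} are therefore fully oblivious in our sense. Choices made at random before the first round are handled by conditioning.

\paragraph{Complexity of the class and oracle access.}
Let $d$ be the VC dimension of $\F$, that is, the largest size of a set on which $\F$ realizes all labelings. We assume $1\le d\le T$ and $T\ge2$. By the Sauer--Shelah lemma, $\F$ realizes at most $(n+1)^d$ labelings of $n$ points, and at most $(en/d)^d$ if $n\ge d$. An \emph{ERM oracle} takes a finite multiset of labeled examples, not necessarily realizable, and returns the least number of errors that a function in $\F$ makes on it.

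\paragraph{Further notation.}
For $V\subseteq\F$, let $\Dis(V)$ be the set of instances on which two functions of $V$ differ. Logarithms are natural, $\min\emptyset=+\infty$, and $\lesssim$ hides universal constants. A \emph{sign} is a uniform random element of $\{-1,1\}$. The law $\mathrm{Geo}(a)$ gives mass $\frac1a(1-\frac1a)^{r-1}$ to each integer $r\ge1$. Its mean is $a$ and its second moment is at most $2a^2$. We make the customary measurability assumptions.

\section{Main Results}\label{sec:results}

Our main result holds for every VC class and places no restriction on the labels.

\begin{theorem}\label{thm:main}
Let $\F$ have VC dimension $d$ and let $\alpha\in[0,1]$. With a suitable parameter, \algA{} makes two ERM calls per round and satisfies, against every oblivious adversary,
\[
\E[\Mis-\OPT]\lesssim T^\alpha\qquad\text{and}\qquad
\E[\Abs]\lesssim d\log^{9/2}(T)\cdot T^{1-\alpha}.
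\]
\end{theorem}

When the labels do not adapt to the sample, a different analysis removes the logarithms.

\begin{theorem}\label{thm:sharp}
Let $\F$ have VC dimension $d$ and let $\alpha\ge0$ satisfy $T^\alpha\le\sqrt{dT}$. With a suitable parameter, \algA{} satisfies, against every fully oblivious adversary,
\[
\E[\Mis-\OPT]\lesssim T^\alpha\qquad\text{and}\qquad \E[\Abs]\lesssim d\,T^{1-\alpha}.
\]
Moreover, for every such $\F$, the minimax value of $\E[\Mis-\OPT+\Abs]$ against fully oblivious adversaries is $\Theta(\sqrt{dT})$, with universal constants.
\end{theorem}

The trade-off cannot be improved in general. It is shown in \cite{BEGNY26}, extending \cite{YB26,EG26}, that for each fixed $\alpha\in[0,1)$ and each $d$ there is a class of VC dimension $d$ on which every learner has $\E[\Mis]=\Omega(T^\alpha)$ or $\E[\Abs]=\Omega(\min\{dT^{1-\alpha},T\})$ against some realizable oblivious adversary. Thus Theorem~\ref{thm:sharp} is tight up to constants, and Theorem~\ref{thm:main} up to logarithms.

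\begin{remark}\label{rem:sure}
The mistake bounds of \cite{YB26,BEGNY26} hold on every run. In the realizable case ours can be put in the same form. If the learner abstains forever after a suitable number of mistakes, then $\Mis\lesssim T^\alpha$ always, and the abstention bounds of Theorems~\ref{thm:main} and~\ref{thm:sharp} still hold.
\end{remark}

For adaptive injections we use the following consequence of the assumption in \cite{Mon26}. A \emph{bracket} is a map $b:\X\to\{0,1,\perp\}$. Its \emph{gap} is $b^{-1}(\perp)$, and it \emph{covers} $f$ if it equals $f$ outside the gap.

\begin{definition}\label{def:brackets}
Let $\Gamma,D\ge1$. The class $\F$ has \emph{$(\Gamma,D)$-brackets} if there is a family $\Gc$ of subsets of $\X$, of VC dimension at most $D$, with the following property. For each $S\subseteq\X$ with $|S|\le T$, there is a set $\Bc(S)$ of at most $\Gamma$ brackets such that every $f\in\F$ is covered by one of them, and every gap belongs to $\Gc$ and is disjoint from $S$.
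\end{definition}

\begin{theorem}\label{thm:adaptive}
Let $\F$ have VC dimension $d$ and $(\Gamma,D)$-brackets, and let $\alpha\in[0,1]$. With a suitable parameter, \algB{} satisfies, against every adaptive adversary,
\[
\E[\Mis-\OPT]\lesssim (d+\log\Gamma)\,T^\alpha\qquad\text{and}\qquad
\E[\Abs]\lesssim (T^{1-\alpha}+D)\log^2T .
\]
\end{theorem}

In \cite{Mon26}, $\F$ is assumed to be covered, under every distribution, by $\Gamma$ brackets with gaps of mass at most $1/(2T)$, whose upper and lower envelopes lie in a class of VC dimension $d_\Bc$. Applying this to the uniform distribution on $S$ gives Definition~\ref{def:brackets} with $D=O(d_\Bc)$. The agnostic bounds proved there are $\sqrt{T^{1+\alpha}\log\Gamma}$ and $T^{1-\alpha}+d_\Bc\log^2T$. For linear classifiers in $\mathbb R^p$, one has $\log\Gamma=O(p\log(pT))$ and $D=O(p^2\log(2p))$ \cite{BKMS21,Mon26}. Theorem~\ref{thm:adaptive} then gives total error $\tilde O(\sqrt{pT}+p^2)$, in place of $\tilde O(p^{1/3}T^{2/3}+p^2)$.

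Montasser also considers the smaller benchmark $\OPT_{\rm cen}:=\min_{f\in\F}\sum_{t:\hat y_t\ne\perp}\ell_t(f)$. Our bounds cannot be extended to it, because the exponent $2/3$ is necessary there.

\begin{proposition}\label{prop:cen}
Let $\F$ be the thresholds on $[0,1]$ and let $1\le A\le T/2$ be an integer. If a learner has $\E[\Abs]\le A$ against all fully oblivious adversaries, then $\E[\Mis-\OPT_{\rm cen}]\gtrsim T/\sqrt A$ against one of them.
\end{proposition}

\subsection{Overview of the algorithmic approach}\label{sec:overview}

In each round, \algA{} adds randomly labeled copies of past instances to the history. It predicts if all functions within one error of the minimum agree on $x_t$, and abstains otherwise.

\paragraph{The noise schedule.}
The number of copies depends on the age of the instance. Given an integer parameter $k\ge1$, put $h:=\lceil\log(ek)\rceil$ and define block lengths
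\[
B_0=1,\qquad B_1=dk,\qquad B_2=dkh,\qquad B_j=4^{j-2}dk^2h\quad(j\ge3).
\]
Each length divides the next. After $t$ rounds, the \emph{level} of an index $s\le t$ is
\[
\lev_t(s):=\max\{j\ge0:\ s\le B_j\lfloor t/B_j\rfloor\}.
\]
So $s$ has level at least $j$ once its block of length $B_j$ is complete, and fewer than $B_j$ indices have level below $j$. The number of copies at level $j$ has law $\nu_j$, where $q:=1/(30\sqrt k)$ and
\begin{align*}
\nu_0&=\delta_1, &
\nu_1&=(\tfrac12-q)\delta_0+\tfrac12\delta_1+q\,\delta_3,\\
\nu_2&=\tfrac{44}{45}\delta_0+\tfrac1{45}\mathrm{Geo}(2), &
\nu_j&=\mathrm{Geo}(2^{j-1})\quad(j\ge3).
\end{align*}
Let $J:=1+|\{j\ge3:B_j\le T\}|$. Then $J\lesssim\log T$. If $k\ge\sqrt{T/d}$, only levels $0,1,2$ occur and $J=1$.

\begin{algorithm}[ht]
\caption{\algA{} with parameter $k$}
\DontPrintSemicolon
\For{$t=1,\dots,T$}{
For each $s<t$, draw $R_s\sim\nu_{\lev_{t-1}(s)}$ and a uniform bit $u_s$, independently and afresh\;
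Let $Z$ contain, for each $s<t$, one copy of $(x_s,y_s)$ and $R_s$ copies of $(x_s,u_s)$\;
Observe $x_t$. For $y\in\{0,1\}$, let $M_y$ be the ERM value of $Z$ plus two copies of $(x_t,y)$\;
If $M_y=M_{1-y}-2$ for some $y$, predict $y$. Otherwise abstain\;
Observe $y_t$\;
}
\end{algorithm}

The expected size of $Z$ is $O(T^{3/2})$, and $O(T)$ when $J=1$.

\paragraph{An equivalent description.}
Put $\sigma_s=1$ if $u_s=y_s$ and $\sigma_s=-1$ otherwise. Given the history, these are independent signs. Up to a term not depending on $f$, the number of errors of $f$ on $Z$ is the integer
\[
L_t(f):=\sum_{s<t}(1+\sigma_sR_s)\,\ell_s(f).
\]
Let $\Nc_t:=\{f\in\F:L_t(f)\le\min_\F L_t+1\}$ and $m_y:=\min\{L_t(f):f(x_t)=y\}$. Up to the same term, $M_y=\min\{m_y,m_{1-y}+2\}$. Hence the algorithm abstains exactly when $|m_0-m_1|\le1$, that is, when $x_t\in\Dis(\Nc_t)$. Otherwise it predicts the common label of $\Nc_t$.

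\paragraph{Role of the levels.}
At level $0$ the weight $1+\sigma_sR_s$ is $0$ or $2$. Since it is nonnegative, a new example never lowers the minimum of the objective, and a mistake raises it by $1$ on average. This gives a mistake bound with coefficient exactly $1$ on $\OPT$. To make abstentions rare, however, some weights must be negative, and introducing them can lower the minimum. On a block of length $B$, the direct bound on this loss is $\sqrt{dB}$, which would lead to the rate $T^{2/3}$. We show that the loss is only $O(d\log(eB/d))$ if the level-$0$ noise is withdrawn at the same time. Passing through level $1$ removes the effect of this logarithm. Levels $j\ge3$ are needed only to push the abstention error below $\sqrt{dT}$.

\paragraph{Origins of the ingredients.}
\algA{} is a perturbed-leader method \cite{KV05}. Randomly labeled copies were used with an ERM oracle in \cite{KK05}, and the level-$0$ noise is the dropout perturbation of \cite{EKW14}. Perturbations supported on observed instances were recently used, without injections or abstention, in \cite{BH26,VBRS26}. Using abstention to cancel the second-order term of a regret bound is an idea of \cite{NZ20}. Bounding mistakes by a potential and abstentions by exchangeability is the scheme of \cite{GHMS23,EG26,BEGNY26}, and \cite{BEGNY26} also uses the age of examples to remove logarithms.

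\section{Misclassification error}\label{sec:mis}

The next lemma bounds the cost of exchanging frequent noise of size one for rarer and larger noise. Its proof applies Lindeberg's replacement method to a soft minimum, a standard device (see \cite{Cha05}). Because the vectors are binary, each replacement satisfies an exact inequality, so no remainder terms accumulate.

\begin{lemma}\label{lem:compare}
Let $V\subseteq\{0,1\}^n$ be nonempty and $g:V\to\mathbb R$. For a law $\nu$ on the nonnegative integers with finite mean, let
\[
\Psi(\nu):=\E\min_{v\in V}\Big[g(v)+\sum_{s=1}^n\sigma_sR_sv_s\Big],
\]
where the signs $\sigma_s$ and the variables $R_s\sim\nu$ are independent. If $\beta>0$ and
$\E_{R\sim\nu'}[R^2e^{\beta(R-1)}]\le\nu(\{1\})$, then
$\Psi(\nu)-\Psi(\nu')\le\beta^{-1}\log|V|$.
\end{lemma}

The offset $g$ is arbitrary, so the lemma applies to one block whatever the rest of the history is. This gives a bound for individual sequences.

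\begin{proposition}\label{prop:regret}
Fix any sequence $(x_t,y_t)_{t\le T}$, and let $p_t$ be the probability that \algA{} outputs $1-y_t$ in round $t$. Then $\sum_tp_t\le\OPT+CJT/k$ for a universal constant $C$. Consequently, $\E[\Mis-\OPT]\lesssim JT/k$ against every adaptive adversary.
\end{proposition}

\section{Abstention error}\label{sec:abs}

Both abstention bounds start from the fact that few examples of a fixed sample are close to a tie. Consider finitely many labeled examples and the objective $\sum_i(1+\xi_i)\ell_i(f)$. Let $L^{(s)}$ be this objective with $\xi_s$ set to $0$, and define the \emph{threshold}
\[
\tau_s:=\min_{f:\ell_s(f)=0}L^{(s)}(f)-\min_{f:\ell_s(f)=1}L^{(s)}(f)\in[-\infty,+\infty].
\]
It does not depend on $\xi_s$. Every minimizer errs on example $s$ if $\xi_s<\tau_s$, and none does if $\xi_s>\tau_s$.

\begin{lemma}\label{lem:stable}
Fix the labeled examples and a set $I$ of indices. Suppose the $\xi_i$ are independent, and $\xi_s=\sigma_sR_s$ for $s\in I$, where $\sigma_s$ is a sign independent of $R_s\ge0$. Then
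\[
\sum_{s\in I}\Pb[R_s>|\tau_s|]\lesssim\sqrt{d|I|}.
\]
\end{lemma}

A related use of Rademacher averages to bound a leave-one-out quantity appears in \cite{HS26}.

\paragraph{Oblivious labels.}
Against a fully oblivious adversary, a new clean example is exchangeable with the earlier ones. Lemma~\ref{lem:stable} then applies to it directly.

\begin{lemma}\label{lem:exchange}
Let the adversary be fully oblivious and let $t$ be a clean round. Let $N$ be the number of clean $s<t$ with $R_s=3$ in round $t$. Then $\Pb[\hat y_t=\perp]\lesssim\sqrt{d/\E N}$.
\end{lemma}

\paragraph{Adaptive labels.}
Exchangeability fails when labels depend on the sample, and a union bound over all $2^t$ labelings is too costly. We show that only the labels of the \emph{contested} indices
\[
K_t:=\{s<t:\ x_s\in\Dis(\Nc_t)\}
\]
need to be specified. The geometric tails of the noise keep this set small.

\begin{lemma}\label{lem:contested}
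For every round $t$ and every fixed history, $\E|K_t|\lesssim dk\,(h+J\sqrt h)$.
\end{lemma}

The next step is a sample compression argument in the spirit of \cite{LW86}. The region $\Dis(\Nc_t)$ depends on the whole sample, so it has no short description. We enlarge it by dropping the constraints at those uncontested clean points where the added copies contradict the minimizer. By optimality, the enlarged region contains none of these points. Once the minimizer and the contested labels are fixed, these points form an independent test sample.

\begin{lemma}\label{lem:compress}
Let $\X$ be finite and the adversary oblivious. Fix a round $t$ and condition on $(R_s)_{s<t}$. Suppose that $I:=\{s<t:c_s=0,\ R_s\ge3\}$ is nonempty. With probability at least $1-1/T$,
\[
\mu(\Dis(\Nc_t))\le\frac{4\big(\log|\F|+(|K_t|+2)\log(2T)\big)}{|I|}.
\]
\end{lemma}

\section{Adaptive injections}\label{sec:adaptive}

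Lemma~\ref{lem:compress} needs the injected instances to be independent of the clean ones. For adaptive injections we start from the algorithm of \cite{Mon26}, which builds new brackets for each block of rounds and runs exponential weights on them from a uniform prior. We make two changes. The weights use a random half of the \emph{entire} history, with a constant learning rate. In addition, the learner samples two brackets and may abstain when they conflict.

Discarding useless brackets, we may assume that each bracket $b$ covers some $f_b\in\F$. Put $\ell_s(b):=\1[b(x_s)=1-y_s]$.

\begin{algorithm}[ht]
\caption{\algB{} with block length $B$}
\DontPrintSemicolon
\For{$t=1,\dots,T$}{
Let $t_0=B\lfloor(t-1)/B\rfloor$ and $\Bc=\Bc(\{x_1,\dots,x_{t_0}\})$\;
Draw $\omega\in\{0,1\}^{t-1}$ uniformly, and let $\pi_\omega(b)\propto\exp(-\sum_{s<t}\omega_s\ell_s(b))$ on $\Bc$\;
Draw $b,b'$ independently from $\pi_\omega$\;
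Let $v_t(x):=\Pb[f_b(x)\ne f_{b'}(x)]$, the probability being over $\omega,b,b'$\;
Observe $x_t$. If $b(x_t)=\perp$ or $b'(x_t)=\perp$, abstain\;
Otherwise, if $b(x_t)=b'(x_t)$, predict this label\;
Otherwise, abstain if $v_t(x_t)>d/B$, and predict $0$ if not\;
Observe $y_t$\;
}
\end{algorithm}

Requiring two samples to agree squares the probability of a mistake, which makes a constant learning rate affordable.

\begin{lemma}\label{lem:pair-regret}
Against every adaptive adversary, \algB{} satisfies
\[
\E[\Mis-\OPT]\le2\lceil T/B\rceil\log\Gamma+dT/B.
\]
\end{lemma}

Subsampling the history makes conflicts rare on old instances. The next bound resembles the second-moment estimates used for majorities of empirical risk minimizers \cite{AHLZ24}, and it holds for arbitrary labels.

\begin{lemma}\label{lem:pair-stable}
For every round $t$ and every fixed history, $\sum_{s\le t_0}v_t(x_s)^2\lesssim d$.
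\end{lemma}

The function $v_t^2$ is an average of indicators from a fixed VC class. Uniform convergence therefore transfers this bound to $\mu$, however the history was chosen.

\section{Conclusion}\label{sec:conclusion}

With oblivious injections, arbitrary labels change the optimal trade-off between mistakes and abstentions by at most logarithmic factors, and two ERM calls per round suffice to attain it. Our results leave two questions.

\paragraph{Logarithmic factors.}
Our bounds are tight up to constants only for oblivious labels and $T^\alpha\le\sqrt{dT}$. We do not know whether any logarithmic factor is necessary in the remaining cases.

\paragraph{Efficiency under adaptive injections.}
\algB{} enumerates brackets. It would be interesting to obtain Theorem~\ref{thm:adaptive} with an ERM oracle for $\F$ alone.

\appendix

\section{Concentration inequalities}

We use two standard results. The first combines Dudley's entropy integral with the covering bound for VC classes \cite[Theorems 8.1.3 and 8.3.18]{Ver18}, applied to the probability measure on $[n]$ with masses proportional to $a_s^2$.

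\begin{theorem}\label{thm:rad}
If $V\subseteq\{0,1\}^n$ is nonempty and has VC dimension at most $d\ge1$, then for all $a\in\mathbb R^n$ and independent signs $\sigma_s$,
\[
\E\max_{v\in V}\sum_s\sigma_sa_sv_s\lesssim\sqrt d\,\|a\|_2.
\]
\end{theorem}

It applies to the loss vectors $(\ell_s(f))_s$, $f\in\F$, since complementing or repeating coordinates does not increase the VC dimension. The second result follows from the relative deviation inequality \cite[Theorem 5.1]{BBL05} and $2\sqrt{ab}\le a/2+2b$.

\begin{theorem}\label{thm:relative}
Let $\Gc$ be a family of sets with growth function $\Pi$, and let $\mu_m$ be the empirical measure of $m$ i.i.d.\ draws from $\mu$. With probability at least $1-\delta$, every $G\in\Gc$ satisfies
\[
\mu(G)\le2\mu_m(G)+\frac{4(\log\Pi(2m)+\log(4/\delta))}{m}.
\]
\end{theorem}

\section{Proofs of Section~\ref{sec:results}}

\subsection{Upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
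Take $k=\lceil T^{1-\alpha}\log T\rceil$, so that $h,J\lesssim\log T$. Proposition~\ref{prop:regret} gives the first bound.

For the second, we first reduce to a finite domain. Draw $T^3$ points i.i.d.\ from $\mu$, and generate the clean instances by sampling from this list with replacement, keeping the adversary's strategy unchanged. With probability at least $1-1/T$ no position of the list is chosen twice. Conditionally on this event, the clean instances are i.i.d.\ from $\mu$. Hence $\E[\Abs]$ changes by at most $1$, and it suffices to treat distributions supported on at most $T^3$ points. The algorithm depends on $\F$ only through its restriction to the observed instances. We may therefore take $\X$ to be the support together with the injected instances. Then $|\X|\le2T^3$ and $\log|\F|\lesssim d\log T$.

Let $t$ be the $n$-th clean round, with $n>2B_2$. At least $n-B_2\ge n/2$ earlier clean indices have level at least $2$. Each of them has $R_s\ge3$ with probability at least $1/180$. So the set $I$ of Lemma~\ref{lem:compress} has $\E|I|\ge n/360$. Since $|I|$ is a sum of independent indicators, Chebyshev's inequality gives $\Pb[|I|<n/720]\lesssim1/n$. The instance $x_t$ is independent of $\Nc_t$, so Lemmas~\ref{lem:compress} and~\ref{lem:contested} give
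\[
\Pb[\hat y_t=\perp]=\E\,\mu(\Dis(\Nc_t))
\lesssim\frac1n+\frac1T+\frac{(d+\E|K_t|)\log T}{n}
\lesssim\frac{dk\log^{5/2}T}{n}.
\]
Summing over $n$ and adding $2B_2=2dkh$ for the first clean rounds, we get
\[
\E[\Abs]\lesssim dk\log^{7/2}T\lesssim d\,T^{1-\alpha}\log^{9/2}T.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:sharp}]
Take $k=\lceil T^{1-\alpha}\rceil\ge\sqrt{T/d}$. Only levels $0,1,2$ occur, and Proposition~\ref{prop:regret} gives $\E[\Mis-\OPT]\lesssim T/k\le T^\alpha$.

We have $\nu_1(\{3\})=1/(30\sqrt k)$ and $\nu_2(\{3\})=1/360$. In the $n$-th clean round, the variable $N$ of Lemma~\ref{lem:exchange} therefore satisfies $\E N\ge n/(720\sqrt k)$ if $n>2B_1$, and $\E N\ge n/720$ if $n>2B_2$. Hence
\[
\E[\Abs]\lesssim B_1+\sum_{n\le2B_2}\sqrt{\frac{d\sqrt k}{n}}+\sum_{n\le T}\sqrt{\frac dn}
\lesssim dk+dk^{3/4}\sqrt h+\sqrt{dT}\lesssim dk.
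\]
Choosing $T^\alpha=\sqrt{dT}$ makes both errors $O(\sqrt{dT})$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:sure}]
When $\OPT=0$, Proposition~\ref{prop:regret} shows that the conditional mistake probabilities $p_t$ always sum to at most $M:=C'T^\alpha$, for a universal $C'\ge1$. Since $1+(e-1)p\le e^{(e-1)p}$, successive conditioning gives $\E\exp(\Mis-(e-1)\sum_tp_t)\le1$. Thus $\Pb[\Mis\ge3M]\le e^{-M}\le1/M$. Abstaining forever after $\lceil3M\rceil$ mistakes adds at most $T/M\le T^{1-\alpha}$ to $\E[\Abs]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Take $B=\lceil T^{1-\alpha}\rceil$. Lemma~\ref{lem:pair-regret} gives the first bound.

Generate the clean instances by reading an i.i.d.\ sequence $X_1,\dots,X_T$ in order. Let $\Gc'$ consist of the sets $\{f_1\ne f_2\}\cap\{f_3\ne f_4\}$ with $f_1,\dots,f_4\in\F$. Its growth function at $m$ is at most $(m+1)^{4d}$. Apply Theorem~\ref{thm:relative} with $\delta=1/(2T^2)$ to $\Gc$ and to $\Gc'$, for each prefix $X_1,\dots,X_m$. All these bounds hold on an event $\mathcal E$ of probability at least $1-1/T$.

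Let $a_t$ be the probability, given the history, that the algorithm abstains in round $t$ on a fresh draw from $\mu$. Then $\E[\Abs]=\E\sum_t\1[c_t=0]a_t$. If $b(x)$ and $b'(x)$ are opposite labels, then $f_b(x)\ne f_{b'}(x)$. Therefore
\[
a_t\le2\max_{b\in\Bc}\mu(b^{-1}(\perp))+\int v_t\,\1[v_t>d/B]\,\mathrm d\mu
\le2\max_{b\in\Bc}\mu(b^{-1}(\perp))+\frac Bd\int v_t^2\,\mathrm d\mu .
\]
Suppose that $\mathcal E$ holds and that $t$ is the $n$-th clean round, with $n>2B$. The clean instances up to time $t_0$ are $X_1,\dots,X_m$ for some $m\ge n-B\ge n/2$. The gaps avoid them, so each gap has mass $\lesssim D\log(T)/m$. Using two independent copies of $(\omega,b,b')$, we can write $v_t^2$ as an average of indicators of sets in $\Gc'$. Averaging the bound of Theorem~\ref{thm:relative} and applying Lemma~\ref{lem:pair-stable},
\[
\int v_t^2\,\mathrm d\mu\lesssim\frac1m\sum_{i\le m}v_t(X_i)^2+\frac{d\log T}{m}\lesssim\frac{d\log T}{m}.
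\]
So $a_t\lesssim(B+D)\log(T)/n$, and these terms sum to $O((B+D)\log^2T)$. The first $2B$ clean rounds contribute at most $2B$, and the complement of $\mathcal E$ contributes at most $1$.
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sharp}]
This is the classical random-label argument. Use no injections, let $\mu$ be uniform on $d$ shattered points, and let the labels be fair coins. Every learner has $\E[\Mis+\Abs]\ge T/2$. Let $S_i$ be the number of labels $1$ minus the number of labels $0$ seen at the $i$-th point. Then $\OPT=T/2-\frac12\sum_i|S_i|$. We have $\E S_i^2=T/d$ and $\E S_i^4\le T/d+3(T/d)^2\le4(T/d)^2$. By H\"older's inequality, $\E|S_i|\ge(\E S_i^2)^{3/2}/(\E S_i^4)^{1/2}\ge\frac12\sqrt{T/d}$. Hence $\E[\Mis-\OPT+\Abs]\ge\frac14\sqrt{dT}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cen}]
Put $m=2A$, $r=\lfloor T/m\rfloor$ and $\gamma=1/(12\sqrt m)$, and draw fair bits $\theta_1,\dots,\theta_r$. Binary search gives points $z_1,\dots,z_r$, with $z_i$ determined by $\theta_1,\dots,\theta_{i-1}$, and a threshold $f$ with $f(z_i)=\theta_i$ for all $i$. In block $i$, inject $z_i$ for $m$ rounds, with independent labels equal to $\theta_i$ with probability $\frac12+\gamma$. Fill the remaining rounds with injections labeled by $f$. This is a mixture of fully oblivious adversaries.

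For fixed $\theta$, the stream has the same law if block $i$ is declared clean. So the learner abstains on at most $A=m/2$ rounds of that block in expectation. Given $\theta_1,\dots,\theta_{i-1}$, the two values of $\theta_i$ induce laws on the transcript through block $i$ whose Kullback--Leibler divergence is at most $16m\gamma^2$. By Pinsker's inequality, their total variation distance is at most $1/4$. For $t$ in block $i$, it follows that $\Pb[\hat y_t=1-\theta_i]\ge\frac12(\Pb[\hat y_t\ne\perp]-\frac14)$. These probabilities sum to at least $m/8$ over the block. Predicting $1-\theta_i$ costs $2\gamma$ more than $f$ in expectation, and predicting $\theta_i$ costs the same as $f$. Thus $\E[\Mis-\OPT_{\rm cen}]\ge r\gamma m/4\gtrsim T/\sqrt A$ for the mixture, and so for one of its members.
\end{proof}

\section{Proofs of Section~\ref{sec:mis}}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
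For $\xi\in\mathbb R^n$, let $S(\xi):=-\frac1\beta\log\sum_{v\in V}e^{-\beta(g(v)+\langle\xi,v\rangle)}$. Then
\[
S(\xi)\le\min_{v\in V}[g(v)+\langle\xi,v\rangle]\le S(\xi)+\beta^{-1}\log|V|.
\]
Take $\xi_s=\sigma_sR_s$. It suffices to show that $\E S(\xi)$ does not decrease when the law of a single $R_s$ is changed from $\nu$ to $\nu'$.

Fix the other coordinates and view $S$ as a function of $\xi_s$. Let $\pi$ be the fraction of the sum defining $S(0)$ that comes from vectors with $v_s=1$. Then $S(r)=S(0)-\frac1\beta\log(1-\pi+\pi e^{-\beta r})$, and so
\[
\frac{S(r)+S(-r)}2=S(0)-\psi(r),\qquad
\psi(r):=\frac1{2\beta}\log\big(1+2\pi(1-\pi)(\cosh(\beta r)-1)\big)\ge0 .
\]
For an integer $r\ge1$,
\[
\frac{\cosh(\beta r)-1}{\cosh\beta-1}=\Big(\frac{\sinh(\beta r/2)}{\sinh(\beta/2)}\Big)^2
=\Big(\sum_{i=0}^{r-1}e^{\beta(r-1-2i)/2}\Big)^2\le r^2e^{\beta(r-1)}.
\]
Since $\log(1+cx)\le c\log(1+x)$ for $c\ge1$ and $x\ge0$, we obtain $\psi(r)\le r^2e^{\beta(r-1)}\psi(1)$. This also holds for $r=0$. The hypothesis now gives $\E_{\nu'}\psi(R)\le\nu(\{1\})\psi(1)\le\E_\nu\psi(R)$, as required.
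\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:regret}]
Define
\[
\Phi_t:=\E\min_{f\in\F}\sum_{s\le t}(1+\sigma_sR_s)\ell_s(f),\qquad R_s\sim\nu_{\lev_t(s)}.
\]
Then $\Phi_0=0$. Also $\Phi_T\le\OPT$, because every weight has mean $1$.

The levels at time $t$ arise from those at time $t-1$ in two stages. First, index $t$ is appended at level $0$. Then, for each $j\ge1$ such that $B_j$ divides $t$, in increasing order, the last $B_j$ indices are all at level $j-1$ and are promoted to level $j$. We follow the potential through both stages.

\emph{Appending an example.} The new objective is $L_t+w\ell_t$, where $w$ is uniform on $\{0,2\}$ and independent of $L_t$. Its minimum is at least $\min L_t$. Suppose the algorithm errs with this $L_t$, and $w=2$. Every $f\in\Nc_t$ has $\ell_t(f)=1$. Every $f\notin\Nc_t$ has $L_t(f)\ge\min L_t+2$, by integrality. So the minimum rises by at least $2$. This stage therefore increases the potential by at least $p_t$.

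\emph{Promoting a block to level $j$.} Condition on the weights outside the block. Let $V$ be the set of loss vectors of $\F$ on the block, so that $\log|V|\le d\log(eB_j/d)$. Let $g(v)$ be $\sum_sv_s$ plus the least weighted loss outside the block among functions with loss vector $v$. In the notation of Lemma~\ref{lem:compare}, the conditional potential decreases by $\Psi(\nu_{j-1})-\Psi(\nu_j)$. We show that this is $O(B_j/k)$.

For $j=1$, take $\beta=\frac14\log(ek)$. Then
\[
\E_{\nu_1}[R^2e^{\beta(R-1)}]=\tfrac12+9q\sqrt{ek}=\tfrac12+\tfrac{3\sqrt e}{10}\le1=\nu_0(\{1\}).
\]
By Lemma~\ref{lem:compare}, the decrease is at most $4d=4B_1/k$.

For $j=2$, take $\beta=\log\frac43$. Using $\sum_{r\ge1}r^2x^{r-1}=(1+x)/(1-x)^3$,
\[
\E_{\nu_2}[R^2e^{\beta(R-1)}]=\tfrac1{90}\sum_{r\ge1}r^2(\tfrac23)^{r-1}=\tfrac12=\nu_1(\{1\}).
\]
The decrease is at most $d\log(ekh)/\log\frac43\le7dh=7B_2/k$.

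For $j\ge3$, Jensen's inequality gives $\Psi(\nu_{j-1})\le\min g$. Theorem~\ref{thm:rad}, applied conditionally on the $R_s$, gives
\[
\min g-\Psi(\nu_j)\le\E\max_{v\in V}\sum_s(-\sigma_s)R_sv_s\lesssim\sqrt{dB_j\,\E_{\nu_j}R^2}\lesssim2^j\sqrt{dB_j}\le\frac{4B_j}k.
\]

There are $\lfloor T/B_j\rfloor$ promotions to level $j$, and at most $J+1$ levels $j\ge1$ have any. Summing all changes, $\OPT\ge\Phi_T\ge\sum_tp_t-CJT/k$.

Finally, each round uses fresh randomness. So against an adaptive adversary, the conditional probability of a mistake, given the past and $(x_t,y_t)$, is the number $p_t$ of the realized sequence. Taking expectations proves the last claim.
\end{proof}

\section{Proofs of Section~\ref{sec:abs}}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Choose a minimizer $\hat f$ as a function of the vector $\xi$. Fix $s\in I$, and condition on $R_s$ and on all $\xi_i$ with $i\ne s$. By the threshold property, $\ell_s(\hat f)$ is nonincreasing in $\xi_s$. If $R_s>|\tau_s|$, it equals $1$ at $\xi_s=-R_s$ and $0$ at $\xi_s=R_s$. Hence $\Pb[R_s>|\tau_s|]\le2\,\E[-\sigma_s\ell_s(\hat f)]$. Summing and using Theorem~\ref{thm:rad},
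\[
\sum_{s\in I}\Pb[R_s>|\tau_s|]\le2\,\E\max_{f\in\F}\sum_{s\in I}(-\sigma_s)\ell_s(f)\lesssim\sqrt{d|I|}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
Condition on $(R_s)_{s<t}$, which is independent of the data. For the analysis, give example $t$ the value $R_t=3$ and an independent sign $\sigma_t$. Consider the thresholds of the objective $\sum_{s\le t}(1+\sigma_sR_s)\ell_s$. We have $\tau_t=m_{y_t}-m_{1-y_t}-1$, so an abstention implies $|\tau_t|<3$.

Let $I$ be the set of the $N+1$ clean indices $s\le t$ with $R_s=3$. Condition also on the examples and signs outside $I$. The triples $(x_s,y_s,\sigma_s)$ for $s\in I$ are i.i.d., and the objective is symmetric in them. So the thresholds $\tau_s$, $s\in I$, all have the same law. Applying Lemma~\ref{lem:stable} for each value of the examples gives, conditionally,
\[
\Pb[|\tau_t|<3]=\frac1{N+1}\sum_{s\in I}\Pb[|\tau_s|<3]\lesssim\sqrt{\frac d{N+1}}.
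\]
It remains to average over $N$, which is a sum of independent indicators. We have
\[
\E\frac1{N+1}=\int_0^1\E[z^N]\,\mathrm dz\le\int_0^1e^{-(1-z)\E N}\,\mathrm dz\le\frac1{\E N},
\]
and Jensen's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contested}]
Fewer than $B_2=dkh$ indices have level $0$ or $1$. Let $s$ have level $j\ge2$, and let $\tau_s$ be its threshold for $L_t$. It is an integer or infinite, and it is independent of $R_s$. Both values of $\ell_s$ occur in $\Nc_t$ exactly when $|\sigma_sR_s-\tau_s|\le1$. So $s\in K_t$ implies that $\tau_s$ is finite and $\big|R_s-|\tau_s|\big|\le1$.

For $R\sim\mathrm{Geo}(a)$ with $a\ge2$, and any integer $m\ge0$,
\[
\Pb[|R-m|\le1]\le\tfrac1a(1-\tfrac1a)^m\big((1-\tfrac1a)^{-2}+(1-\tfrac1a)^{-1}+1\big)\le\tfrac7a\,\Pb[R>m].
\]
For $R\sim\nu_2$, the inequality between the outer terms holds with $a=2$ when $m\ge2$. When $m\le1$, we have $\Pb[R>m]\ge1/90$. In all cases, conditioning on $\tau_s$ gives
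\[
\Pb[s\in K_t]\lesssim2^{-j}\,\Pb[R_s>|\tau_s|].
\]
Fewer than $B_{j+1}=4^{j-1}dk^2h$ indices have level $j$. By Lemma~\ref{lem:stable}, they contribute $O(2^{-j}\sqrt{dB_{j+1}})=O(dk\sqrt h)$ to $\E|K_t|$. At most $J$ levels $j\ge2$ occur.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compress}]
A \emph{certificate} of size $i$ is a triple $(f_0,K,\eta)$ with $f_0\in\F$, $K\subseteq[t-1]$, $|K|=i$ and $\eta\in\{0,1\}^K$. There are at most $|\F|(2T)^i$ of them. For a certificate, define
\[
L^\eta(f):=\sum_{s\in K}\big(\1[f(x_s)\ne\eta_s]+R_s\1[f(x_s)\ne u_s]\big),\qquad
H:=\{s\in I\setminus K:\ f_0(x_s)\ne u_s\}.
\]
Let $Q$ be the set of $x\in\X$ for which some $f\in\F$ satisfies
\begin{equation}\label{eq:witness}
f(x)\ne f_0(x),\qquad L^\eta(f)\le L^\eta(f_0)+1,\qquad
f(x_s)=f_0(x_s)\ \text{ for all } s\in[t-1]\setminus(K\cup H).
\end{equation}
These definitions do not involve the adversary's labels.

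\emph{Step 1: a fixed certificate.} Put $\Lambda_i:=\log|\F|+(i+2)\log(2T)$ and $\epsilon_i:=4\Lambda_i/|I|$. Call a certificate of size $i$ \emph{bad} if $\mu(Q)>\epsilon_i$ and $x_s\notin Q$ for all $s\in H$. This is impossible if $\epsilon_i\ge1$. So assume $\epsilon_i<1$, which implies $i\le|I|/2$.

The bits $u_s$ are uniform and independent of the instances. Thus $H$ is a uniformly random subset of $I\setminus K$, independent of the instances and of $(u_s)_{s\in K}$. The set $Q$ is determined by $H$, $(u_s)_{s\in K}$ and $(x_s)_{s\in[t-1]\setminus H}$. Given these, the instances $(x_s)_{s\in H}$ are i.i.d.\ from $\mu$, because the injections were fixed in advance. The certificate is therefore bad with probability at most
\[
\E(1-\epsilon_i)^{|H|}=(1-\epsilon_i/2)^{|I\setminus K|}\le e^{-\epsilon_i|I|/4}=e^{-\Lambda_i}.
\]
By a union bound over all certificates of sizes $0,\dots,T-1$, none is bad with probability at least $1-1/T$.

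\emph{Step 2: the certificate of the algorithm.} Let $f_0$ minimize $L_t$, and take $K=K_t$ and $\eta=(y_s)_{s\in K_t}$.

We first check that $\Dis(\Nc_t)\subseteq Q$. If $x\in\Dis(\Nc_t)$, some $f\in\Nc_t$ has $f(x)\ne f_0(x)$. Since $f_0\in\Nc_t$, the two functions agree at all past indices outside $K_t$. So $L^\eta(f)-L^\eta(f_0)=L_t(f)-L_t(f_0)\le1$, and $f$ satisfies \eqref{eq:witness}.

Next, suppose that $x_s\in Q$ for some $s\in H$, with witness $f$. Compare the errors of $f$ and $f_0$ on $Z$. The indices in $K$ contribute at most $1$ to the difference, and those outside $K\cup H$ contribute $0$. At an index $s'\in H$ where the functions differ, we have $f(x_{s'})=u_{s'}$, so it contributes at most $1-R_{s'}\le-2$. The index $s$ is one of these, and the other indices in $H$ contribute $0$. Hence $L_t(f)\le L_t(f_0)-1$, which contradicts the choice of $f_0$.

So $Q$ contains no $x_s$ with $s\in H$. If this certificate is not bad, then $\mu(\Dis(\Nc_t))\le\mu(Q)\le\epsilon_{|K_t|}$.
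\end{proof}

\section{Proofs of Section~\ref{sec:adaptive}}

\begin{proof}[Proof of Lemma~\ref{lem:pair-regret}]
As in Proposition~\ref{prop:regret}, it suffices to consider a fixed sequence. Let $P_t:=\pi_\omega(\{b:\ell_t(b)=1\})$ in round $t$. A mistake requires either that both brackets err, or that they give opposite labels while $v_t(x_t)\le d/B$. Its probability is therefore at most $\E P_t^2+d/B$.

Consider a block $(t_0,t_1]$ with brackets $\Bc$. For $t_0\le t\le t_1$, put
\[
W_t:=-2\,\E\log\sum_{b\in\Bc}\exp\Big(-\sum_{s\le t}\omega_s\ell_s(b)\Big),\qquad
U_t:=2\,\E\min_{f\in\F}\sum_{s\le t}\omega_s\ell_s(f),
\]
where the $\omega_s$ are independent fair bits. If $Y$ is Bernoulli with mean $p$, the inequality $e^x\le1+x+x^2$ for $x\le1$ gives $\E e^{p-Y}\le e^{p(1-p)}$. That is, $1-p+p/e\le e^{-p^2}$. Since $\omega_t=1$ with probability $\frac12$, for $t$ in the block we get
\[
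W_t-W_{t-1}=-\E\log(1-P_t+P_t/e)\ge\E P_t^2 .
\]
For $s\le t_0$ we have $\ell_s(b)=\ell_s(f_b)$, because the gaps avoid $x_s$. So $W_{t_0}\ge U_{t_0}-2\log\Gamma$. Each $f\in\F$ is covered by a bracket $b$, and then $\ell_s(b)\le\ell_s(f)$ for all $s$. So $W_{t_1}\le U_{t_1}$. Hence the sum of $\E P_t^2$ over the block is at most $U_{t_1}-U_{t_0}+2\log\Gamma$. Summing over blocks and using $U_0=0$ and $U_T\le\OPT$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pair-stable}]
For $s\le t_0$, let $\rho_s:=\pi_\omega(\{b:\ell_s(b)=1\})$ and $\sigma_s:=1-2\omega_s$. Since $\ell_s(b)=\ell_s(f_b)$, we have $v_t(x_s)=2\,\E[\rho_s(1-\rho_s)]$.

Fix the other coordinates of $\omega$, and let $\rho,\rho'$ be the values of $\rho_s$ at $\omega_s=0$ and $\omega_s=1$. With $z:=1-\rho+\rho/e\in[1/e,1]$, we have $\rho'=\rho/(ez)$. Therefore
\[
\rho-\rho'=\Big(1-\frac1e\Big)\frac{\rho(1-\rho)}z,\qquad
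\rho'(1-\rho')=\frac{\rho(1-\rho)}{ez^2}.
\]
Both $\rho(1-\rho)$ and $\rho'(1-\rho')$ are at most $\rho(1-\rho)/z\le2(\rho-\rho')$. The conditional mean of $\sigma_s\rho_s$ is $(\rho-\rho')/2$. Hence $v_t(x_s)\le8\,\E[\sigma_s\rho_s]$.

Put $a_s:=v_t(x_s)$, which does not depend on $\omega$. The vector $(\rho_s)_{s\le t_0}$ is a convex combination of loss vectors of $\F$. So Theorem~\ref{thm:rad} gives
\[
\|a\|_2^2\le8\,\E\sum_{s\le t_0}\sigma_sa_s\rho_s\le8\,\E\max_{f\in\F}\sum_{s\le t_0}\sigma_sa_s\ell_s(f)\lesssim\sqrt d\,\|a\|_2,
\]
and thus $\|a\|_2^2\lesssim d$.
\end{proof}

\end{document}
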